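# All Shapley variable importances for the cost of one fit, via warm-start and random early stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are a standard measure of population variable importance, but they depend on one regression function for every subset of the $p$ features. The standard model-agnostic estimator with root-$N$ accuracy refits the learner on up to order $N$ subsets. We show that the total work of a *single* fit is enough. Our estimator starts many runs on random subsets and stops almost all of them after a few observations. If the learner has excess risk $O(n^{-\alpha})$ with $\alpha>1/2$, one fit's worth of computation estimates each of the $p$ Shapley values at the root-$N$ rate, with no further dependence on $p$. We prove matching lower bounds for black-box procedures, including the logarithmic factor at the critical rate, and determine exactly which budgets permit semiparametric efficiency. We verify our condition for warm-started kernel gradient methods and wide neural networks. We also construct Wald intervals that have efficient length and remain valid at zero importance.

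## 1 Introduction

A model-agnostic way to measure the importance of a variable is to ask how much the best achievable prediction error rises when the variable is withheld. Correlated variables can substitute for one another, so it is common to average this rise over subsets of the remaining variables. The average is the Shapley value. Its main drawback is cost, since each subset poses a new regression problem.

There are two established ways to reduce the cost. The first is to fit fewer subsets. Williamson and Feng (2020) showed that order $N$ random subsets give root-$N$ accuracy from $N$ observations. The second is to make each fit cheaper. Sun and Raskutti (2024) initialize each reduced model at the full model and stop training early. They bound the error of each reduced fit and report Shapley computations two to three times faster than retraining. In both approaches the total cost is the number of subsets *times* the cost of one accurate fit.

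In this paper we show that the product can be replaced by a sum. Very few subsets need an accurate fit. The others can be stopped almost at once, because their average underfitting can be measured on the few long runs and subtracted.

### 1.1 Our Contributions

Suppose that a fit on $n$ observations costs $n^\gamma$ and has excess risk $O(n^{-\alpha})$.

- We estimate all $p$ Shapley values, each to accuracy $\epsilon$, at total cost $O(\epsilon^{-2}+\epsilon^{-\gamma/\alpha})$, with an extra factor $\log^2(1/\epsilon)$ when $\gamma=2\alpha$ (Theorem 1). Sampling subsets and fitting each one accurately costs $\epsilon^{-2}\cdot\epsilon^{-\gamma/\alpha}$.
- We show that this cost is optimal among black-box procedures, including the logarithm. When $\gamma\ne2\alpha$, the $p$ leave-one-out importances are at least order $p$ times *more* expensive than the $p$ Shapley values (Theorem 2).
- We give a necessary and sufficient condition on the budget for efficient estimation (Theorem 3). If $\alpha>1/2$ and $\gamma>1$, a vanishing fraction of one fit suffices.
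- We verify our condition for warm-started kernel gradient updates and for wide networks (Theorem 4 and Corollary 2).
- We give confidence intervals that are asymptotically exact for arbitrary $p=p_N$, whether or not the importance is zero (Theorem 5).

### 1.2 Related work

Williamson et al. (2023) develop inference for population variable importance. The closest result on Shapley values is that of Williamson and Feng (2020). They refit on $m\asymp N$ sampled subsets and, for fixed $p$, obtain the efficient variance plus a term proportional to $N/m$. Gnasso (2026) and Whitehouse et al. (2026) study inference for related Shapley functionals. Other methods avoid general refitting by sampling the missing covariates (Covert et al., 2020), or by specializing to nearest neighbors (Broto et al., 2020) or forests (Bénard et al., 2022). Warm starts for variable importance were developed by Gao et al. (2022) and Sun and Raskutti (2024); see Singh et al. (2026) for classification.

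Several of our tools are known.

- Telescoping over levels of accuracy, with its three cost regimes, is multilevel Monte Carlo (Giles, 2008). Randomized and nested versions appear in Rhee and Glynn (2015), Blanchet and Glynn (2015), and Giles and Goda (2019).
- Our subset sampler combines Owen's (1972) integral formula with the arcsine scores of Tardos (2008). It is a continuous version of the sampler of Li and Yu (2024), who count exact evaluations of the value function.
- Multiplying residuals from two independent fits is double cross-fitting (Newey and Robins, 2018; McClean et al., 2024).
- Added noise has been used to remove degeneracy at zero importance (Rinaldo et al., 2019).
- Our hard instances use the secret-sharing scheme of Ito et al. (1987).

To our knowledge, the one-fit guarantee, its optimality and the budget threshold for efficiency are new.

## 2 Notation and Preliminaries

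We observe i.i.d. rows $Z_1,\dots,Z_N$ distributed as $Z=(X,Y)\sim P$, where $X$ has $p$ coordinates and $|Y|\le1$. The coordinates may be arbitrarily dependent. For a set $S\subseteq[p]$ of *retained* features, let

$$f_S(X)=\mathbb E[Y\mid X_S],\qquad \ell_S(Z)=(Y-f_S(X))^2,\qquad R(S)=\mathbb E\,\ell_S(Z).$$

The leave-one-out importance is $\mathrm{VI}_j=R([p]\setminus j)-R([p])$. For a set function $F$, define

$$\Phi_j(F)=\sum_{S\not\ni j}w_{|S|}\{F(S)-F(S\cup j)\},\qquad w_s=\frac{s!\,(p-s-1)!}{p!}.$$

The Shapley importances are $\phi=\Phi(R)$. Put

$$\psi_j(Z)=\Phi_j\big(S\mapsto\ell_S(Z)\big),\qquad \sigma_j^2=\operatorname{Var}\psi_j(Z),\qquad \phi_j^*=\frac1N\sum_{i=1}^N\psi_j(Z_i).$$

The *oracle* $\phi^*$ knows all $2^p$ regression functions. The function $\psi_j-\phi_j$ is the efficient influence function (Williamson and Feng, 2020), so we call an estimator *efficient* if $N\,\mathbb E(\hat\phi_j-\phi_j^*)^2\to0$.

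We have $|\ell_S-\ell_{S\cup j}|\le4|f_S-f_{S\cup j}|$ and $R(S)-R(S\cup j)=\|f_S-f_{S\cup j}\|_2^2$. Jensen's inequality therefore gives

$$\sigma_j^2\le16\phi_j\le16.\tag{1}$$

Norms of functions are taken under the law of the covariates, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Constants $c,C>0$ depend only on the constants and exponents in the stated assumptions, and never on $N$, $p$ or the budget.

### 2.1 Learners and their cost

A learner maps a set $S$, a list of $n$ rows and a random seed to a function $g_{S,n}$ of $x_S$. By convention, $g_{S,1}$ is a fixed *starting function* with $|g_{S,1}|\le1$. It may be zero. For a warm start it is the dropout model, meaning the full model with the features outside $S$ set to constants. In that case the full model is trained on independent pilot data, on which we condition.

A fit on $n$ rows costs $n^\gamma$, where $\gamma\ge1$, and a prediction costs $1$. Thus one full fit costs $N^\gamma$. Our upper bounds are unchanged if a prediction costs $n^{\gamma-1}$, as it does for kernel methods with $\gamma=2$.

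## 3 Algorithm: Warm-start plus random early stopping

**Sampling subsets.** Draw $q$ from the density $1/(\pi\sqrt{q(1-q)})$ on $(0,1)$. Include each feature in $S$ independently with probability $q$, and set

$$U_j=\frac{q-\mathbf 1\{j\in S\}}{\sqrt{q(1-q)}},\qquad j\in[p].$$

These scores allow one run to update all $p$ estimates.

**Twin fits.** Take three disjoint lists $D,D',E$ of $n$ rows each. Fit $g$ on $D$ and $g'$ on $D'$, with independent seeds, and compute

$$H_n(S)=\frac1n\sum_{(x,y)\in E}(y-g(x))(y-g'(x)).$$

**Random early stopping.** A run of length $n$ reports only the change in this statistic since length $n/2$. For an online learner, the shorter fit is a checkpoint of the longer one. The changes shrink with $n$, so few long runs are needed.

**Algorithm 1.** The inputs are $N\ge3$ rows, a learner and a budget $B\ge50$.

1. Let $L$ be the largest integer with $2^L\le\min\{N/3,(B/50)^{1/\gamma}\}$. For $k=0,\dots,L$, set
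$$n_k=2^k,\qquad \omega_k=\frac1{(k+1)^2}+\frac1{(L-k+1)^2}+\frac1{L+1},\qquad M_k=\Big\lceil\frac{\omega_kB}{50\,n_k^\gamma}\Big\rceil .$$
2. At each level $k$, perform $M_k$ replicates, independently given the data. In each replicate:
   - Draw $(q,S)$ and compute $U$.
   - Draw $3n_k$ distinct rows in uniformly random order and divide them into $D,D',E$.
   - Set $\Delta=H_{n_k}(S)$. If $k\ge1$, subtract the same average over $E$ computed with fits on the first halves of $D$ and $D'$.
3. Return
$$\hat\phi=\sum_{k=0}^L\frac{\pi}{M_k}\sum_{\text{replicates at level }k}U\Delta .$$

A replicate at level $k$ costs at most $7n_k^\gamma$. Since $\sum_k\omega_k<5$ and $\sum_kn_k^\gamma\le2B/50$, the total cost is at most $B$. Drawing $S$ and updating $\hat\phi$ take $O(p)$ operations, the same as reading one row. The algorithm does not need to know $\alpha$.

There are at least $B/50$ replicates. The average number of training rows per sampled subset is therefore bounded, however small the desired error.

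## 4 Theoretical guarantees

### 4.1 Error decomposition

**Lemma 1 (Shapley scores).** *The variables $U_1,\dots,U_p$ are orthonormal. For every set function $F$,*

$$\Phi(F)=\pi\,\mathbb E[UF(S)],\qquad \|\Phi(F)\|_2^2\le\pi^2\,\mathbb EF(S)^2.$$

The learner enters our analysis through one sequence. Let $\bar\ell_S$ be the average of $\ell_S$ over $E$. With $D,D',E$ drawn i.i.d. from $P$, define

$$V_n=\max_{S\subseteq[p]}\mathbb E\big(H_n(S)-\bar\ell_S\big)^2.$$

**Assumption 4.1.** For some $\alpha\in(0,1]$ and $A<\infty$, we have $V_n\le An^{-2\alpha}$ for all $n\le N$.

An ordinary bound on expected excess risk implies this assumption. No stability condition is needed.

**Lemma 2 (Twin fits).** *Let $e=g_{S,n}-f_S$ and $v(x)=\mathbb E\,e(x)^2$. Then*

$$\mathbb E\big(H_n(S)-\bar\ell_S\big)^2\le\|\mathbb E[e\otimes e]\|_{\rm HS}^2+\frac{\|v\|_2^2+4\|v\|_1}{n}.\tag{2}$$

*In particular, suppose $|g_{S,n}|\le1$ and $\mathbb E\|g_{S,n}-f_S\|_2^2\le A_0n^{-\alpha}$ for all $S$ and $n$. Then Assumption 4.1 holds with $A=A_0^2+8A_0$.*

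Clipping to $[-1,1]$ cannot increase excess risk, so boundedness of the fit is no restriction in the last statement.

**Lemma 3 (Error decomposition).** *Let*

$$\mathcal V=\frac{16}{M_0}+\sum_{k=1}^L\frac{2(V_{n_k}+V_{n_{k-1}})}{M_k}.$$

*Then*

$$\max_j\mathbb E(\hat\phi_j-\phi_j^*)^2\le\pi^2(V_{n_L}+\mathcal V),\qquad \mathbb E\|\hat\phi-\phi^*\|_2^2\le\pi^2(V_{n_L}+p\mathcal V).$$

### 4.2 General bound

Define

$$\rho(B)=\begin{cases}B^{-1},&\gamma<2\alpha,\\ B^{-1}\log^2B,&\gamma=2\alpha,\\ B^{-2\alpha/\gamma},&\gamma>2\alpha.\end{cases}$$

**Theorem 1 (General bound).** *Under Assumption 4.1, for every $p$, Algorithm 1 satisfies*

$$\max_j\mathbb E(\hat\phi_j-\phi_j^*)^2\le C\{N^{-2\alpha}+\rho(B)\},\qquad \mathbb E\|\hat\phi-\phi^*\|_2^2\le C\{N^{-2\alpha}+p\,\rho(B)\}.$$

Substituting the budget and using (1) gives the following consequence.

**Corollary 1 (One fit).** *Suppose Assumption 4.1 holds.*

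1. *If $(\alpha,\gamma)\ne(1/2,1)$, the budget $B=\max\{50,N^\gamma\}$ gives*
$$\max_j\mathbb E(\hat\phi_j-\phi_j)^2\le C(N^{-1}+N^{-2\alpha}).$$
*In the excluded case, $B\asymp N\log^2N$ gives the same bound.*
2. *If $\alpha>1/2$ and $N\rho(B)\to0$, every coordinate is efficient. For $\gamma=1$, this requires only $B/N\to\infty$. For $\gamma>1$, it holds with $B=N^{\gamma-c}$ for some $c>0$.*

The bound in part 1 is the usual one for a single importance estimated by full retraining.

**Remark 4.1 (Simultaneous accuracy).** Divide the rows and budget among $J=\lceil8\log(p/\delta)\rceil$ independent copies of the algorithm, where $N\ge3J$ and $B\ge50J$. Take coordinatewise medians. By Chebyshev's inequality, Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $p$ squared errors are at most $C\{J/N+(J/N)^{2\alpha}+\rho(B/J)\}$.

### 4.3 Lower bounds

A *black-box procedure* sees the responses but reaches the covariates only through the learner. It may adaptively request fits on any rows and features, and it observes only the predictions it requests from these fits on rows of the data. Its total cost is at most $B$. Full retraining, subset sampling and Algorithm 1 are all of this form.

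Let $\mathcal C_\alpha$ contain all pairs of a distribution and a learner such that $|Y|\le1$, $|g_{S,n}|\le1$ and $\mathbb E\|g_{S,n}-f_S\|_2^2\le n^{-\alpha}$ for all $S$ and $n$. By Lemma 2, Theorem 1 holds uniformly over $\mathcal C_\alpha$.

**Theorem 2 (Optimality).** *Fix $\alpha\in(0,1]$ and $\gamma\ge1$. For all sufficiently large $B$, every $N$ and every black-box procedure, the following hold.*

*(a) If $p\ge2\log_2B+9$, then*

$$\sup_{\mathcal C_\alpha}\mathbb E(\hat\phi_1-\phi_1)^2\ge c\,\rho(B).$$

*(b) If $2\le p\le B$, then*

$$\sup_{\mathcal C_\alpha}\max_j\mathbb E(\widehat{\mathrm{VI}}_j-\mathrm{VI}_j)^2\ge c\,\{p/B+(p/B)^{2\alpha/\gamma}\}.$$

Thus $\rho(B)$ is the minimax rate when computation is the binding constraint. For $\gamma\ne2\alpha$, the hard instances in (a) have only one relevant feature. Estimating all $p$ Shapley values then has the same order of cost as estimating the importance of a single feature.

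**Theorem 3 (Budget for efficiency).** *Let $\alpha\in(1/2,1]$, $B=B_N\to\infty$ and $p=p_N\ge2\log_2B+9$. There are black-box procedures with*

$$\sup_{\mathcal C_\alpha}\max_jN\,\mathbb E(\hat\phi_j-\phi_j^*)^2\to0$$

*if and only if $N\rho(B)\to0$.*

### 4.4 Kernel gradient updates and neural networks

Let $\mathbb K_S$ be a measurable kernel on $x_S$ with a separable reproducing kernel Hilbert space (RKHS), normalized so that $\mathbb K_S(x,x)\le1$. Let $T_S$ be its integral operator. From the warm start $\tilde g_0=g_{S,1}$, run

$$\tilde g_t=\tilde g_{t-1}+\tfrac12\{Y_t-\tilde g_{t-1}(X_t)\}\,\mathbb K_S(X_t,\cdot),\qquad g_{S,n}=\frac1n\sum_{t=0}^{n-1}\tilde g_t.\tag{3}$$

Here $(X_t,Y_t)$ is the $t$-th training row. This is averaged stochastic gradient descent with a constant step, whose prediction error was studied by Dieuleveut and Bach (2016).

**Assumption 4.2.** For some $\alpha\in[1/2,1)$, all $S$ and all $0\le t\le N$,

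$$\big\|(I-T_S/2)^t(g_{S,1}-f_S)\big\|_2^2\le A(t+1)^{-\alpha},\qquad \operatorname{tr}\big(T_S^{2-2\alpha}\big)\le A.$$

**Theorem 4 (Warm-started gradient updates).** *Under Assumption 4.2, the learner (3) satisfies $V_n\le Cn^{-2\alpha}$ for all $n\le N$.*

The first condition concerns only noiseless gradient descent. It holds for every $\alpha<1$ if the dropout error $g_{S,1}-f_S$ has bounded RKHS norm, which is the setting of Sun and Raskutti (2024). The second condition is automatic for $\alpha=1/2$. If the eigenvalues are $O(i^{-\kappa})$ with $\kappa>1$, it holds for every $\alpha<1-1/(2\kappa)$.

Since (3) has $\gamma=2$, a uniform bound on the RKHS norms gives root-$N$ accuracy for all Shapley values at the cost of one kernel fit. Any uniform eigenvalue decay with $\kappa>1$ gives efficiency.

Now let $h(\theta,x)$ be a twice continuously differentiable network with pretrained weights $\theta_0$, evaluated with the features outside $S$ set to constants. Train it from $\theta_0$ by single-row gradient steps of size $1/2$ on the loss $(y-h)^2/2$, and average its predictions as in (3).

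**Corollary 2 (Neural networks).** *Suppose that, for all inputs, $|h(\theta_0,x)|\le1$ and $\|\nabla_\theta h(\theta_0,x)\|\le1$, and that $\|\nabla_\theta^2h(\theta,x)\|_{\rm op}\le\beta$ whenever $\|\theta-\theta_0\|\le3\sqrt N$. Suppose the tangent kernels at $\theta_0$ satisfy Assumption 4.2. If $\beta\le cN^{-7/2}$, then the trained network satisfies Assumption 4.1.*

For example, take $h(\theta,x)=m^{-1/2}\sum_{i\le m}s_i\,\sigma(\theta_i^\top x)$ with fixed signs $s_i$, inputs $\|x\|\le1$, and $|\sigma'|,|\sigma''|\le1$. The derivative bounds hold at every $\theta_0$ with $\beta=m^{-1/2}$, so polynomial width suffices. Counting gradient steps gives $\gamma=1$. For $\alpha>1/2$, all Shapley values are then estimated at the root-$N$ rate with $O(N)$ gradient steps in total.

### 4.5 Extension to hypothesis testing

When $\phi_j=0$, equation (1) gives $\sigma_j=0$, and the usual Wald argument fails. We deal with this by making the Monte Carlo error at level zero dominate the other remainders, while keeping it of smaller order than $N^{-1/2}$.

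Divide the data into $G$ groups of $\lfloor N/G\rfloor$ rows. Run Algorithm 1 independently on each group with budget $B/G$, but set $M_0=N$. Let $\bar\phi_j$ be the mean of the $G$ estimates, and let $\hat s_j^2$ be their sample variance divided by $G$.

**Theorem 5 (Confidence intervals).** *Consider any sequence of problems satisfying Assumption 4.1 with fixed $A$, $\gamma$ and $\alpha>1/2$, and with $R([p])\ge r_0>0$. The distribution, the learner, $p$ and $j$ may all vary with $N$. Suppose that*

$$G\to\infty,\qquad G^3\{N^{1-2\alpha}+N\rho(B)\}\to0.$$

*Then the cost is eventually at most $B$, and*

$$\frac{\bar\phi_j-\phi_j}{\hat s_j}\to_d\mathcal N(0,1),\qquad N\hat s_j^2=(1+o_P(1))\Big(\sigma_j^2+\frac{\tau_j^2}{G}\Big),$$

*where $\pi^2r_0^2\le\tau_j^2\le16\pi^2$.*

A suitable $G$ exists whenever $N\rho(B)\to0$, which is the threshold in Theorem 3. The interval $\bar\phi_j\pm z_{1-\delta/2}\hat s_j$ has efficient length when $\sigma_j$ is bounded away from zero. At $\phi_j=0$ it has exact asymptotic coverage and length $o_P(N^{-1/2})$. By (1), the corresponding test is consistent whenever $\phi_j\sqrt{GN}\to\infty$.

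## 5 Proofs

Lemmas 1, 2 and 5 are proved in the appendix.

### 5.1 General algorithm

#### 5.1.1 Proof of Lemma 3

Let $\mathcal D$ denote the data. For a replicate at level $k$, put $F_k(S)=\mathbb E[H_{n_k}(S)\mid\mathcal D,S]$, and set $F_{-1}=0$.

The term subtracted in $\Delta$ is the mean of two statistics, one for each half of $E$. Given $(\mathcal D,S)$, each has the law of $H_{n_{k-1}}(S)$. Hence

$$\mathbb E[\Delta\mid\mathcal D,q,S]=F_k(S)-F_{k-1}(S).$$

By Lemma 1 and telescoping, $\mathbb E[\hat\phi\mid\mathcal D]=\Phi(F_L)$.

The oracle is $\phi^*=\Phi(F^*)$, where $F^*(S)=N^{-1}\sum_i\ell_S(Z_i)$. Moreover,

$$F_L(S)-F^*(S)=\mathbb E[H_{n_L}(S)-\bar\ell_S\mid\mathcal D,S].$$

Unconditionally, the rows of a replicate are i.i.d. from $P$ and independent of $(q,S)$. Jensen's inequality and Lemma 1 give

$$\mathbb E\big\|\mathbb E[\hat\phi\mid\mathcal D]-\phi^*\big\|_2^2\le\pi^2V_{n_L}.\tag{4}$$

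For $k\ge1$, add and subtract $\bar\ell_S$ in $\Delta$ and use convexity over the two halves of $E$. This gives

$$\mathbb E[\Delta^2\mid q,S]\le2(V_{n_k}+V_{n_{k-1}}).$$

For $k=0$ we have $|\Delta|\le4$. The replicates are independent given $\mathcal D$, and $\mathbb EU_j^2=1$. Therefore $\mathbb E\operatorname{Var}(\hat\phi_j\mid\mathcal D)\le\pi^2\mathcal V$. Together with (4), this proves both claims. ∎

#### 5.1.2 Proof of Theorem 1

By the choice of $L$,

$$V_{n_L}\le C(N^{-2\alpha}+B^{-2\alpha/\gamma})\le C\{N^{-2\alpha}+\rho(B)\}.$$

By the choice of $M_k$,

$$\mathcal V\le\frac CB\sum_{k=0}^L\frac{2^{k(\gamma-2\alpha)}}{\omega_k}.$$

We bound the sum in each regime.

- If $\gamma<2\alpha$, use $\omega_k\ge(k+1)^{-2}$. The sum is at most $C$.
- If $\gamma=2\alpha$, use $\omega_k\ge(L+1)^{-1}$. The sum is at most $(L+1)^2\le C\log^2B$.
- If $\gamma>2\alpha$, use $\omega_k\ge(L-k+1)^{-2}$. The sum is at most $C2^{L(\gamma-2\alpha)}\le CB^{1-2\alpha/\gamma}$.

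Thus $\mathcal V\le C\rho(B)$, and Lemma 3 completes the proof. ∎

### 5.2 Lower bounds

An *up-set* is a possibly empty family of nonempty subsets of $[p]$ that is closed under taking supersets.

**Lemma 4 (Realization).** *Let $\Omega$ be a finite-valued random label that determines an up-set $\mathcal U_\Omega$. There is a distribution in which $Y$ is a uniform sign independent of $\Omega$, every feature reveals $\Omega$, and*

$$f_S(X)=Y\,\mathbf 1\{S\in\mathcal U_\Omega\},\qquad R(S)=1-\mathbb P(S\in\mathcal U_\Omega).$$

*For any subfamilies $\mathcal U'_\Omega\subseteq\mathcal U_\Omega$, the predictor $Y\mathbf 1\{S\in\mathcal U'_\Omega\}$ is a function of $X_S$ with excess risk $\mathbb P(S\in\mathcal U_\Omega\setminus\mathcal U'_\Omega)$.*

*Proof.* Given $(Y,\Omega)$, draw independently for each $Q\in\mathcal U_\Omega$ a vector of signs $(s_{Q,j})_{j\in Q}$, uniformly subject to having product $Y$. Let feature $j$ record $\Omega$ and all the signs $s_{Q,j}$.

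If $S\in\mathcal U_\Omega$, the signs for $Q=S$ determine $Y$. Otherwise $S$ contains no member of $\mathcal U_\Omega$. It then misses a sign from every $Q$, and $X_S$ is independent of $Y$ given $\Omega$. All claims follow. ∎

**Lemma 5 (Adaptive coin tossing).** *Let finitely many coins have independent uniform biases $\theta_m\in[0,1]$. An adaptive experiment tosses coin $m$ a total of $J_m$ times. Suppose that $\sum_mc_m(J_m+3)\le\Lambda$ always, for fixed $c_m>0$. Then, for any $a_m\ge0$,*

$$\mathbb E\sum_ma_m^2\operatorname{Var}(\theta_m\mid\text{transcript})\ge\frac{\big(\sum_ma_m\sqrt{c_m}\big)^2}{9\Lambda}.$$

In each construction below we put a prior on $\mathcal C_\alpha$ and bound the worst-case risk from below by the expected posterior variance. The responses alone carry no information about the instance. We call a fit *exact* if it returns $f_S$.

#### 5.2.1 Proof of Theorem 2(a)

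**Case $\gamma<2\alpha$.** Let $\theta$ be uniform on $[0,1]$. Let $\mathcal U_\Omega=\{S:1\in S\}$ with probability $\theta$, and let it be empty otherwise. Then $\phi_1=\theta$. Take every fit to be exact. Each prediction reveals at most one new toss of a coin with bias $\theta$, so Lemma 5 gives risk at least $1/\{9(B+3)\}$.

**Case $\gamma>2\alpha$.** Use the same distributions, with $\theta$ uniform on $\{0,\epsilon\}$ and $\epsilon=B^{-\alpha/\gamma}$. The learner returns zero for $n\le B^{1/\gamma}$ and is exact otherwise. Both instances belong to $\mathcal C_\alpha$. Every affordable fit is zero, so the risk is at least $\epsilon^2/4$.

**Case $\gamma=2\alpha$.** We hide an independent part of $\phi_1$ at each of order $\log B$ training sizes. Set

$$t=\lceil\log_4(4B)\rceil,\qquad d=4t+1\le p,\qquad m_1=\lfloor\gamma^{-1}\log_2B\rfloor,$$

$$\mathcal M=\{\lceil m_1/2\rceil,\dots,m_1\},\qquad a_m=(1-2^{-\alpha})2^{-\alpha m}.$$

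Membership in the up-sets will depend only on $S\cap[d]$. Null features do not affect the other Shapley values, so we identify $S$ with $S\cap[d]$ and use the Shapley weights for $d$ features.

*The instances.* Draw independent uniform $\theta_m$ for $m\in\mathcal M$. Given these, draw independent bits $\chi_m(S)\sim\mathrm{Bernoulli}(\theta_m)$ for all $m\in\mathcal M$ and $S\ni1$.

For $m\in\mathcal M$ and $i\in[d]$, give the label $\Omega=(m,i)$ probability $a_m$, and set

$$\mathcal U_{(m,i)}=\{S:|S|>i\}\ \cup\ \{S:|S|=i,\ 1\in S,\ \chi_m(S)=1\}.\tag{5}$$

These are up-sets. For large $B$ we have $d\sum_ma_m\le1$. The remaining probability goes to a label whose up-set is empty.

With $n$ rows, the learner omits the second family in (5) whenever $2^m>n$. Its excess risk is at most $\sum_{2^m>n}a_m\le n^{-\alpha}$, so every instance belongs to $\mathcal C_\alpha$. By linearity,

$$\phi_1=\text{constant}+\sum_{m\in\mathcal M}a_m\sum_{S\ni1}w_{|S|-1}\,\chi_m(S).\tag{6}$$

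*What the procedure learns.* Reveal the response and label of every row. These are independent of the bits. Whenever a set $S\ni1$ is fitted on $n$ rows, also reveal $\chi_m(S)$ for all $2^m\le n$. This information determines every prediction that the procedure can request.

Let $J_m$ count the bits revealed at level $m$. Since $\sum_{2^m\le n}2^{\gamma m}\le2n^\gamma$, we have

$$\sum_{m\in\mathcal M}2^{\gamma m}(J_m+3)\le8B.$$

*What remains unknown.* The sets $S\ni1$ with $t\le|S|-1\le3t$ have total Shapley weight $(2t+1)/d\ge1/2$. Each has weight at most

$$\binom{4t}{t}^{-1}\le4^{-t}\le\frac1{4B}.$$

At most $B$ sets are fitted, so the unfitted sets have total weight at least $1/4$.

The likelihood of a transcript factors over $m$, so the levels remain independent under the posterior. Given the transcript and $\theta_m$, the mean of the inner sum in (6) is affine in $\theta_m$ with slope at least $1/4$. The law of total variance gives

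$$\operatorname{Var}(\phi_1\mid\text{transcript})\ge\frac1{16}\sum_{m\in\mathcal M}a_m^2\operatorname{Var}(\theta_m\mid\text{transcript}).$$

Apply Lemma 5 with $c_m=2^{\gamma m}$ and $\Lambda=8B$. Since $\gamma=2\alpha$, every $a_m\sqrt{c_m}$ equals $1-2^{-\alpha}$. The risk is therefore at least $c|\mathcal M|^2/B\ge c'B^{-1}\log^2B$. ∎

#### 5.2.2 Proof of Theorem 2(b)

Let the label consist of independent bits $\Omega_j\sim\mathrm{Bernoulli}(\theta_j)$, and take

$$\mathcal U_\Omega=\{[p]\}\cup\{[p]\setminus j:\Omega_j=1\}.$$

Then $\mathrm{VI}_j=1-\theta_j$.

First let the $\theta_j$ be independent and uniform, with exact fits. Each prediction reveals at most one toss of one coin. Lemma 5, with $a_j=c_j=1$ and $\Lambda=4B$, shows that the risk averaged over $j$ is at least $p/(36B)$.

Next put $n_*=(2B/p)^{1/\gamma}$ and $\epsilon=n_*^{-\alpha}$, and let the $\theta_j$ be independent and uniform on $\{0,\epsilon\}$. The learner returns zero on the sets $[p]\setminus j$ when $n\le n_*$, and is exact otherwise. At most $p/2$ fits with $n>n_*$ are affordable. At least $p/2$ of the $\theta_j$ therefore retain their prior law, and the average risk is at least $\epsilon^2/8$. Combining the two bounds proves the claim. ∎

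#### 5.2.3 Proof of Theorem 3

Sufficiency follows from Theorem 1 and Lemma 2.

For necessity, first suppose $\gamma\ge2\alpha$. In the instances of Section 5.2.1, $\phi_1$ is at most $B^{-\alpha/\gamma}$ or $2\sum_{m\in\mathcal M}a_m$, so it tends to zero uniformly. By (1), $N\,\mathbb E(\phi_1^*-\phi_1)^2\to0$ on these instances. Consequently

$$\sup_{\mathcal C_\alpha}N\,\mathbb E(\hat\phi_1-\phi_1^*)^2\ge cN\rho(B)-o(1).$$

Now suppose $\gamma<2\alpha$. Let $\Omega$ be uniform on $[p]$, take $\mathcal U_\Omega=\{S:1\in S,\ |S|\ge\Omega\}$, and use exact fits. Then $\psi_1(Z)=(p+1-\Omega)/p$.

Condition on the responses and on the procedure's seed. Each prediction answers at most one threshold question about the label of one row, so there are at most $2^B$ transcripts. Given the transcript, the labels are independent, and the label of row $i$ is uniform on an interval of $\kappa_i$ integers. Comparing entropies gives

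$$\sum_{i=1}^N\mathbb E\log_2\kappa_i\ge N\log_2p-B.$$

By Jensen's inequality, $N^{-1}\sum_i\mathbb E\kappa_i^2\ge p^24^{-B/N}$. Therefore

$$N\,\mathbb E(\hat\phi_1-\phi_1^*)^2\ge\frac1N\sum_{i=1}^N\frac{\mathbb E\kappa_i^2-1}{12p^2}\ge\frac{4^{-B/N}-p^{-2}}{12}.$$

Since $p\to\infty$, efficiency forces $B/N\to\infty$. In this regime that is the condition $N\rho(B)\to0$. ∎

### 5.3 Kernel gradient updates and neural networks

#### 5.3.1 Proof of Theorem 4

Fix $S$ and omit it from the notation. Let $\mu$ be the law of $X_S$ and $\mathcal H$ the RKHS. Write $K_x=\mathbb K(x,\cdot)$, and let $\Sigma=\mathbb E[K_X\otimes K_X]$ act on $\mathcal H$. Both $T$ and $\Sigma$ lie between $0$ and $I$. Put

$$e_t=\tilde g_t-f,\qquad b_t=(I-T/2)^te_0,\qquad r_t=Y_t-\tilde g_{t-1}(X_t).$$

Let $\xi_t$ be $r_tK_{X_t}$ minus its conditional mean given the earlier rows. The $\xi_t$ are martingale differences, and (3) gives

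$$e_t=b_t+\frac12\sum_{s=1}^t(I-\Sigma/2)^{t-s}\xi_s.\tag{7}$$

Each iterate is bounded for fixed $t$, so all moments below are finite.

**Step 1: the mean error.** We have $\|Tb\|_\infty^2\le\|Tb\|_{\mathcal H}^2=\langle b,Tb\rangle$ and $T^2\preceq T$. Hence

$$\|b_{t+1}-b_t\|_\infty^2\le\tfrac14\langle b_t,Tb_t\rangle\le\|b_t\|_2^2-\|b_{t+1}\|_2^2.$$

By Cauchy–Schwarz, $\|b_{t'}-b_t\|_\infty\le\sqrt{t+1}\,\|b_t\|_2$ for $t\le t'\le2t+1$. Summing over dyadic blocks, and using $\|b_0\|_\infty\le2$ and $\alpha<1$, gives $\|b_t\|_\infty^2\le C(t+1)^{1-\alpha}$. Therefore

$$\sum_{t<n}\|b_t^2\|_2^2\le\sum_{t<n}\|b_t\|_\infty^2\|b_t\|_2^2\le Cn^{2-2\alpha}.\tag{8}$$

For $\bar b=n^{-1}\sum_{t<n}b_t$, Jensen's inequality yields

$$\|\bar b\|_2^2\le Cn^{-\alpha},\qquad\|\bar b^2\|_2^2\le Cn^{1-2\alpha}.\tag{9}$$

**Step 2: the gradient noise.** Let $u_t(x)=(\mathbb Ee_t(x)^2-1)_+$. Since $|Y|\le1$,

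$$\mathbb E[r_t^2\mid X_t=x]\le2+u_{t-1}(x).\tag{10}$$

Let $Q_i$ be the integral operator with the symmetric nonnegative kernel $\frac14\langle K_x,(I-\Sigma/2)^iK_{x'}\rangle_{\mathcal H}^2$. Then

$$\sum_{i\ge0}(Q_i1)(x)=\frac14\sum_{i\ge0}\big\langle K_x,\Sigma(I-\Sigma/2)^{2i}K_x\big\rangle_{\mathcal H}\le\frac12.$$

By (7), (10) and orthogonality of martingale differences,

$$\mathbb Ee_t^2\le b_t^2+\sum_{i<t}Q_i(2+u_{t-1-i}),\qquad\text{so}\qquad u_t\le b_t^2+\sum_{i<t}Q_iu_{t-1-i}.$$

The last sum defines an operator on functions of $(t,x)$, for $0\le t<n$. Its row and column integrals are at most $1/2$, so Schur's test bounds its $L^2$ norm by $1/2$. Thus $\sum_{t<n}\|u_t\|_2^2\le4\sum_{t<n}\|b_t^2\|_2^2$. By (8) and Cauchy–Schwarz,

$$\sum_{t<n}\|u_t\|_2\le Cn^{3/2-\alpha}.\tag{11}$$

**Step 3: averaging.** Averaging (7) gives $e=g_{S,n}-f=\bar b+\zeta$, where

$$\zeta=\frac1n\sum_{s=1}^{n-1}W_s\xi_s,\qquad W_s=\frac12\sum_{i=0}^{n-1-s}(I-\Sigma/2)^i.$$

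The function $\kappa_s(x,x')=\langle K_x,W_sK_{x'}\rangle_{\mathcal H}$ is the integral kernel of $\Pi_s=I-(I-T/2)^{n-s}$. Put $m_s(x)=\int\kappa_s(x,x')^2\,d\mu(x')$.

Since $W_s\Sigma W_s\preceq nI$, we have $m_s\le n$. If $\lambda_i$ are the eigenvalues of $T$, the trace condition gives

$$\|m_s\|_1=\|\Pi_s\|_{\rm HS}^2\le\sum_i\min(1,n\lambda_i)^2\le An^{2-2\alpha},\qquad\|m_s\|_2\le Cn^{3/2-\alpha}.\tag{12}$$

Let $z(x)=\mathbb E\zeta(x)^2$. By (10),

$$z(x)\le\frac1{n^2}\sum_s\Big\{2m_s(x)+\int\kappa_s(x,x')^2u_{s-1}(x')\,d\mu(x')\Big\}.$$

The integral term has $L^2$ norm at most $n\|u_{s-1}\|_2$, by Schur's test. Its $L^1$ norm is at most $\|m_s\|_2\|u_{s-1}\|_2$. Equations (11) and (12) give

$$\|z\|_2^2+\|z\|_1\le Cn^{1-2\alpha}.\tag{13}$$

Next let $\Gamma=\mathbb E[\zeta\otimes\zeta]$ on $L^2(\mu)$, and let $D_s$ denote multiplication by $u_{s-1}$. Again by (10),

$$0\preceq\Gamma\preceq\frac1{n^2}\sum_s\Pi_s(2I+D_s)\Pi_s.$$

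We have $\|\Pi_s\|_{\rm op}\le1$ and $\|D_s\Pi_s\|_{\rm HS}^2=\int u_{s-1}^2m_s\,d\mu\le n\|u_{s-1}\|_2^2$. The Hilbert–Schmidt norm is monotone on positive operators, so

$$\|\Gamma\|_{\rm HS}\le\frac1{n^2}\sum_s\big(2\|\Pi_s\|_{\rm HS}+\sqrt n\,\|u_{s-1}\|_2\big)\le Cn^{-\alpha}.\tag{14}$$

Finally, $\mathbb E[e\otimes e]=\bar b\otimes\bar b+\Gamma$ and $v=\bar b^2+z$. Substituting (9), (13) and (14) into (2) gives $V_n\le Cn^{-2\alpha}$. ∎

#### 5.3.2 Proof of Corollary 2

Run the network and its linearization at $\theta_0$ on the same rows. Denote their parameter displacements by $\tilde\vartheta_t$ and $\vartheta_t$. The linearized run is (3) with the tangent kernel.

Put $J_t=\nabla_\theta h(\theta_0,X_t)$, $y_t=Y_t-h(\theta_0,X_t)$ and $r_t=y_t-\langle\vartheta_{t-1},J_t\rangle$. Since $|y_t|\le2$ and $\|J_t\|\le1$,

$$\|\vartheta_t\|^2-\|\vartheta_{t-1}\|^2\le r_t(y_t-r_t)+r_t^2/4\le4/3.$$

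Thus $\|\vartheta_t\|\le2\sqrt N$ for $t\le N$.

While $\|\tilde\vartheta_{t-1}\|\le3\sqrt N$, Taylor's theorem shows that the network update differs by at most $C\beta N$ from the linearized update applied at $\tilde\vartheta_{t-1}$. The map $I-J_tJ_t^\top/2$ is nonexpansive. If the constant in the condition on $\beta$ is small enough, induction gives

$$\|\tilde\vartheta_t-\vartheta_t\|\le C\beta Nt\le N^{-3/2}\qquad(t\le N).$$

The two predictors therefore differ uniformly by $O(N^{-3/2})$, and both are $O(\sqrt N)$. Their statistics $H_n(S)$ differ by $O(N^{-1})$. By Theorem 4, the network has $V_n\le Cn^{-2\alpha}+CN^{-2}\le C'n^{-2\alpha}$. ∎

### 5.4 Hypothesis testing: proof of Theorem 5

Put $N_0=\lfloor N/G\rfloor$. Since $\alpha\le1$, the hypotheses give $G^3=o(N)$, and so $N_0^2\ge N$ eventually. Since $\rho(B)\ge1/B$, they also give $N\le B/(50G)$ eventually. Setting $M_0=N$ therefore does not increase the cost.

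Write the error of the estimate of $\phi_j$ from one group as $O+\xi+\mathcal E$. Here $O$ is that group's oracle error, $\xi$ is the level-zero term minus its mean given the data, and $\mathcal E$ is the rest. The proofs of Lemma 3 and Theorem 1, with the level-zero variance omitted, give

$$\mathbb E\mathcal E^2\le C\{N_0^{-2\alpha}+\rho(B/G)\}\le CG^2\{N^{-2\alpha}+\rho(B)\}=o\big((GN)^{-1}\big).\tag{15}$$

The variables $O$ and $\xi$ are centered and uncorrelated. Their sum has variance

$$s^2=\frac{\sigma_j^2}{N_0}+\frac{\tau_j^2}{N},\qquad\tau_j^2=\pi^2\,\mathbb E\operatorname{Var}\big(U_jH_1(S)\mid\mathcal D\big)\le16\pi^2.$$

**Nondegeneracy.** Condition further on $q$, $S\setminus j$ and the test row. Let $h_1$ and $h_0$ be the losses of the starting function on that row with and without feature $j$. The remaining variance of $U_jH_1(S)$ is

$$q(1-q)\Big(\sqrt{\tfrac{1-q}q}\,h_1+\sqrt{\tfrac q{1-q}}\,h_0\Big)^2=\{(1-q)h_1+qh_0\}^2.$$

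Given $q$ and $S\setminus j$, both losses have mean at least $R([p])\ge r_0$. The law of total variance and Jensen's inequality give $\tau_j^2\ge\pi^2r_0^2$. In particular, $s^2\ge c/N$.

**A uniform moment bound.** Since $|\psi_j-\phi_j|\le8$ and $N_0^{-2}\le N^{-1}\le Cs^2$,

$$\mathbb EO^4\le\frac{3\sigma_j^4}{N_0^2}+\frac{64\sigma_j^2}{N_0^3}\le Cs^4.$$

Also $\mathbb E[|U_j|^{5/2}\mid q]\le q^{-1/4}+(1-q)^{-1/4}$, which is integrable against the arcsine density. The Marcinkiewicz–Zygmund inequality, applied conditionally on the data, gives $\mathbb E|\xi|^{5/2}\le CN^{-5/4}$. Thus

$$\mathbb E|O+\xi|^{5/2}\le Cs^{5/2}.$$

The groups are i.i.d. By Lyapunov's theorem, the mean of their variables $O+\xi$, divided by $s/\sqrt G$, converges to $\mathcal N(0,1)$. The same moment bound shows that their sample variance is $(1+o_P(1))s^2$.

By (15), the mean of the remainders is $o_P(s/\sqrt G)$ and their mean square is $o_P(s^2)$. Hence $\hat s_j^2=(1+o_P(1))s^2/G$. Slutsky's theorem and $GN_0/N\to1$ finish the proof. ∎

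## 6 Conclusion and Discussion

Shapley variable importance involves exponentially many regression functions, but it can be estimated without fitting most of them well. Apart from a logarithm at the critical rate, all $p$ Shapley values cost no more than one importance. The bounds are sharp for black-box procedures, and every budget that permits efficiency also permits inference at zero importance.

The results have three limitations. First, the learner must satisfy its rate condition uniformly over subsets. We have verified this for gradient methods in the kernel regime; greedy boosted trees and feature-learning networks are covered only when such a rate is available. Second, the dimension-free guarantee is coordinatewise. Simultaneous control costs a factor $\log p$, and the computational term in our Euclidean bound has a factor $p$. Third, the lower bounds do not apply to procedures that inspect the covariates or the internal state of the learner. Whether such access can remove the Euclidean factor $p$ remains open.

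## Appendix A: Auxiliary lemmas

### A.1 Proof of Lemma 1

Given $q$, the $U_j$ are independent with mean zero and variance one. This proves orthonormality. With $S'=S\setminus j$,

$$\mathbb E[U_jF(S)\mid q,S']=\sqrt{q(1-q)}\,\{F(S')-F(S'\cup j)\}.$$

The square root cancels against the density of $q$, leaving

$$\pi\,\mathbb E[U_jF(S)]=\sum_{S'\not\ni j}\{F(S')-F(S'\cup j)\}\int_0^1q^{|S'|}(1-q)^{p-1-|S'|}\,dq=\Phi_j(F).$$

The norm bound is Bessel's inequality. ∎

### A.2 Proof of Lemma 2

Let $e'$ be the error of the second fit, and put $\varepsilon=Y-f_S(X)$. A summand of $H_n(S)-\bar\ell_S$ is

$$\eta=e(X)e'(X)-\varepsilon\{e(X)+e'(X)\}.$$

We have $\mathbb E[\varepsilon\mid X_S]=0$ and $\mathbb E[\varepsilon^2\mid X_S]\le1$. Given the fits, the summands are i.i.d. with mean $\langle e,e'\rangle$. Therefore

$$\mathbb E\big(H_n(S)-\bar\ell_S\big)^2\le\mathbb E\langle e,e'\rangle^2+\frac{\mathbb E\eta^2}{n}.$$

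Since the fits are independent and identically distributed, $\mathbb E\langle e,e'\rangle^2=\|\mathbb E[e\otimes e]\|_{\rm HS}^2$ and $\mathbb E\eta^2\le\|v\|_2^2+4\|v\|_1$. This proves (2).

For the last claim, $\|\mathbb E[e\otimes e]\|_{\rm HS}\le\mathbb E\|e\|_2^2=\|v\|_1$, and bounded fits have $v\le4$. Thus (2) is at most $A_0^2n^{-2\alpha}+8A_0n^{-1-\alpha}$. Since $\alpha\le1$, the claim follows. ∎

### A.3 Proof of Lemma 5

Adaptivity does not change the form of the likelihood. The posterior of $\theta_m$ is therefore a beta distribution whose parameters sum to $J_m+2$. Let $\hat\theta_m$ be its mean, and put $u_m=\hat\theta_m(1-\hat\theta_m)$. Its variance is $u_m/(J_m+3)$. By Cauchy–Schwarz,

$$\sum_m\frac{a_m^2u_m}{J_m+3}\ge\frac1\Lambda\Big(\sum_ma_m\sqrt{c_mu_m}\Big)^2.$$

Concavity gives $\mathbb Eu_m\ge\mathbb E[\theta_m(1-\theta_m)]=1/6$. Since $u_m\le1/4$, we have $\mathbb E\sqrt{u_m}\ge2\,\mathbb Eu_m\ge1/3$. Taking expectations in the display and applying Jensen's inequality proves the lemma. ∎
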